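# Jamming in Parallel Slow Fading Channels with Average Power Constraints: Sharp Universal Limits on the Gain from Overheard Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fixed-rate link over $M$ parallel slow fading blocks is attacked by a Gaussian noise jammer. Both players randomize their powers under long-term constraints, and the payoff is the outage probability. Amariucai, Wei and Kannan found numerically, for one Rayleigh block, that feeding back channel state information (CSI) helps considerably even though the jammer overhears it. We determine the largest benefit that such feedback can have.

For every $M$, every joint fading law and every feedback message heard by both players, we bound the outage probability from below by an explicit function of the outage probability without feedback. In particular, with unchanged power budgets, the ratio of the two is at least $0.7968\,\mathcal J/(\mathcal J+\sigma^2)$, where $\mathcal J$ and $\sigma^2$ are the jamming and noise powers. For full CSI a second function applies, and the constant becomes $0.8491$. Both functions are best possible at all rates, powers and noise levels, when $M$ is free and the gains may be dependent.

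For i.i.d. gains with a fixed law of finite logarithmic moment, we also find the sharp lower bound on the ratio as $M\to\infty$. It is below one whenever there is noise, so the benefit of feedback need not vanish as $M$ grows.

## I. Introduction

On a slow fading channel without a jammer, CSI feedback lets the transmitter lower the probability of outage through power control [3]. A jammer who intercepts the feedback can use the same information to aim its power. It is then natural to ask how much of the benefit survives.

Amariucai, Wei and Kannan [1] posed this problem as a zero-sum game on the parallel slow fading channel. For one block per frame, they solved the game with full CSI and mixed strategies, and observed a large loss under Rayleigh fading when the feedback is removed. In view of the fast fading results of [2], they expected the loss to become marginal as the number of blocks grows. Their comparison leaves room for larger gains from other fading laws, from more blocks, or from a message that reveals only part of the CSI. We find the exact limit of all these improvements together.

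Wei *et al.* [4] later studied intercepted feedback with mutual information or a Chernoff bound as the payoff, and [5] treats an adversary who may either jam or eavesdrop. The scalar power game goes back to Bell and Cover [6] and Hughes and Narayan [7], and is also known as the General Lotto game [8]. Versions with uncertain budgets and with signaling appear in [9], [10]. We know of no earlier bound on the outage gain from overheard feedback that holds for all fading laws.

Our channel is that of [1]. A frame has $M$ blocks, with power gains $\mathbf h=(h_0,\dots,h_{M-1})\in\mathbb R_+^M$ known to the receiver. If the transmitter and the jammer use powers $P_m$ and $J_m$, the mutual information in nats is

$$I_M=\frac1M\sum_{m=0}^{M-1}\log\Big(1+\frac{h_mP_m}{\sigma^2+J_m}\Big),\qquad \sigma^2>0 .$$

Outage is the event $I_M<R$, for a fixed rate $R>0$. We allow any joint law of the gains.

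Before the frame, the receiver sends a message $S$, a possibly randomized function of $\mathbf h$. Both players hear $S$ and know the law of $(\mathbf h,S)$. Each chooses a power vector using $S$ and independent private randomness, subject to

$$\mathbf E\Big[\frac1M\sum_mP_m\Big]\le\mathcal P,\qquad \mathbf E\Big[\frac1M\sum_mJ_m\Big]\le\mathcal J ,$$

where $\mathcal P,\mathcal J>0$. We use the following notation.

- The least outage probability that the transmitter can guarantee is $V_S(\mathcal P)=\inf_{\rm Tx}\sup_{\rm Jx}\Pr(I_M<R)$. This is the payoff of any Nash equilibrium of mixed strategies.
- We write $V_{\rm full}$ when $S=\mathbf h$, and $V_0$ when there is no feedback.
- The system without feedback may be given a different budget $\mathcal P_0>0$. We put

$$\rho=\frac{\mathcal J+\sigma^2}{\mathcal P_0},\qquad t=\frac{\mathcal J}{\rho\mathcal P}=\frac{\mathcal P_0}{\mathcal P}\cdot\frac{\mathcal J}{\mathcal J+\sigma^2}.$$

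We obtain three results.

- We prove $V_S(\mathcal P)\ge\Psi(V_0(\mathcal P_0))$ and $V_{\rm full}(\mathcal P)\ge\Psi_{\rm full}(V_0(\mathcal P_0))$, for explicit functions determined by $t$ alone. The proof does not require solving either game.
- We construct channels that approach every point of both curves. They have many blocks with dependent gains. For full feedback, the smallest ratio $V_{\rm full}/V_0$ is already approached with $M=1$.
- For i.i.d. gains of finite logarithmic moment and $\mathcal P_0=\mathcal P$, we find the sharp bound on $V_S/V_0$ as $M\to\infty$. At $\mathcal J=\sigma^2$, the setting of the numerical comparison in [1], it is about $0.536$.

Sections II, III and IV present these results in turn, and Section V concludes. The longer proofs are in the appendices.

## II. Feedback Available to All Parties. Arbitrary Fading: The Lower Bound

### A. Power Allocation within a Frame

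We first describe a frame by a single number. For $\mathbf h\ne0$, define $T=T(\mathbf h)>0$ and weights $w_m=w_m(\mathbf h)$ by

$$\sum_m\log\Big(1+\frac{h_m}{T}\Big)=MR,\qquad w_m=\frac{h_m/(T+h_m)}{\sum_k h_k/(T+h_k)} .$$

For $\mathbf h=0$, put $T=0$ and $w_m=1/M$.

**Proposition 1.**

(I) If $x_m\ge0$ and $\sum_m\log(1+h_mx_m)\ge MR$, then $T\sum_mw_mx_m\ge1$.

(II) If $y_m>0$ and $\sum_m\log(1+h_m/y_m)<MR$, then $\sum_mw_my_m>T$.

*Proof.* The case $\mathbf h=0$ is trivial. The first sum is concave in $\mathbf x$ and the second is convex in $\mathbf y$. Their tangent planes at $x_m=1/T$ and $y_m=T$ give

$$\sum_m\log(1+h_mx_m)\le MR+\sum_m\frac{h_m}{T+h_m}(Tx_m-1),$$

$$\sum_m\log(1+h_m/y_m)\ge MR-\sum_m\frac{h_m}{T+h_m}\Big(\frac{y_m}T-1\Big).$$

Both claims follow. ∎

Let $L(x)=x/2$ for $0\le x\le1$ and $L(x)=1-1/(2x)$ for $1\le x\le\infty$. This concave function is the payoff of the General Lotto game [8]. For $t>0$ and $\tau\ge0$, differentiation shows that

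$$L(t/\tau)=\max_{\beta\ge2t}\ \frac{2t}\beta\Big(1-\frac\tau\beta\Big)_+ ,\tag{1}$$

with the maximum at $\beta=2\max(t,\tau)$.

The next proposition ties the games with and without feedback to one scalar random variable. The idea is that either player can copy the other's average power profile. Proportional allocations also occur in the equilibria of [11], [2], and the use of a uniform random multiplier is due to [6].

**Proposition 2.** Let $0<p<V_0(\mathcal P_0)$. There is a random variable $\tau\in[0,\infty)$ with the following properties.

(I) $\Pr(Q\tau<1)\ge p$ for every $Q\ge0$ independent of $\tau$ with $\mathbf EQ\le1$.

(II) $V_S(\mathcal P)\ge\frac{2t}\beta\,\mathbf E(1-\tau/\beta)_+$ for every message $S$ and every $\beta\ge2t$.

(III) $V_{\rm full}(\mathcal P)\ge\mathbf EL(t/\tau)$.

*Proof.* The game without feedback has a value (Appendix A). Hence there is a random jamming vector $\mathbf J^\circ$, independent of $\mathbf h$, which forces outage with probability at least $p$ on every transmitter that has budget $\mathcal P_0$ and no feedback. Define

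$$x_m=\mathbf EJ_m^\circ+\sigma^2,\qquad Y_m=\frac{J^\circ_m+\sigma^2}{x_m},\qquad h'_m=\frac{h_m}{Y_m},\qquad \tau=\frac{T(\mathbf h')}\rho .$$

Note that $Y_m>0$ and $\mathbf EY_m=1$.

(I) The powers $P_m=Qx_m/\rho$ respect the budget $\mathcal P_0$. Against $\mathbf J^\circ$, the signal-to-interference-plus-noise ratio (SINR) of block $m$ is $h'_mQ/\rho$. Outage therefore occurs exactly when $Q\tau<1$.

(II) Fix a transmitter strategy in the game with feedback. Let $\bar P_m=\mathbf E[P_m\mid S]$ and $Q_m=P_m/\bar P_m$, with $0/0=0$. The jammer privately draws $\mathbf Y$ and an independent variable $U$, which is uniform on $(0,\beta)$ with probability $2t/\beta$ and zero otherwise. It transmits

$$J_m=\rho\,UY_m\bar P_m .$$

Since $\mathbf EU=t$, its average power is at most $\rho t\mathcal P=\mathcal J$.

When $U>0$, the SINR of block $m$ is at most $h'_mQ_m/(\rho U)$. By Proposition 1(I), success then requires

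$$U\le\tau Z,\qquad Z=\sum_mw_m(\mathbf h')Q_m .$$

The transmitter sees only $S$. So, given $(\mathbf h,S,\mathbf Y)$, the variable $Z$ is independent of $U$ and has mean at most one. Given these variables and the event $U>0$, the probability of success is thus at most $\min(1,\tau/\beta)$. This proves (II).

(III) If $S=\mathbf h$, the jammer knows $\tau$ and can use $\beta=2\max(t,\tau)$ in the same strategy. We still have $\mathbf E[U\mid\mathbf h,\mathbf Y]=t$, so the budget holds. The claim follows from (1). ∎

### B. Power Allocation between Frames

It remains to find the distribution of $\tau$ that is most favorable to feedback. Throughout, $\xi$ is uniform on $(0,1)$. Put

$$g(x)=\mathbf E(1-x/\xi)_+=\begin{cases}1-x+x\log x,&0\le x\le1,\\0,&x\ge1.\end{cases}$$

Let $r=0.28466\ldots$ be the root in $(0,1)$ of $1-r+2r\log r=0$. Define, with the evaluations given in Appendix A,

$$f(z)=\max_{0<\theta\le1}\theta\,g(\theta z/2)=\begin{cases}g(z/2),&0\le z\le2r,\\ r(1-r)/z,&z\ge2r,\end{cases}\tag{2}$$

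$$f_{\rm full}(z)=\mathbf EL(\xi/z)=\begin{cases}1-\frac34z+\frac12z\log z,&0\le z\le1,\\ 1/(4z),&z\ge1.\end{cases}\tag{3}$$

For $0<p\le1$, let

$$\Psi(p)=\min_{p\le q\le1}\frac pq\,f\Big(\frac{1-q}t\Big),\qquad \Psi_{\rm full}(p)=\min_{p\le q\le1}\frac pq\,f_{\rm full}\Big(\frac{1-q}t\Big),\tag{4}$$

and let both functions vanish at $p=0$.

**Theorem 1.** For every $M$, every $R$, every law of $\mathbf h$ and every message $S$ heard by both players,

$$V_S(\mathcal P)\ge\Psi\big(V_0(\mathcal P_0)\big),\qquad V_{\rm full}(\mathcal P)\ge\Psi_{\rm full}\big(V_0(\mathcal P_0)\big).$$

*Proof.* Take $p$ and $\tau$ as in Proposition 2. For $x\ge0$, let

$$G(x)=\Pr(x\tau<1),\qquad G_*(x)=\inf\{\mathbf EG(Q):Q\ge0,\ \mathbf EQ\le x\}.$$

The function $G_*$ is convex and nonincreasing, with $G_*\le G$ and $G_*(1)\ge p$. A supporting line at $x=1$ gives $\lambda\ge0$ such that

$$G(x)\ge p+\lambda(1-x)\qquad\text{for all }x\ge0 .$$

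Setting $x=0$ shows that $\alpha=p+\lambda\le1$. Put $q=p/\alpha\in[p,1]$ and $a=1-q$. With $x=1/y$, the inequality becomes

$$\Pr(\tau<y)\ge\alpha(1-a/y)_+=\alpha\Pr(a/\xi<y),\qquad y>0 .$$

Integrating over level sets, we get $\mathbf E\phi(\tau)\ge\alpha\,\mathbf E\phi(a/\xi)$ for every continuous nonincreasing $\phi\ge0$. Parts (II) and (III) of Proposition 2 now yield

$$V_S(\mathcal P)\ge\alpha\max_{\beta\ge2t}\frac{2t}\beta\,g(a/\beta)=\alpha f(a/t)\ge\Psi(p),$$

$$V_{\rm full}(\mathcal P)\ge\alpha\,\mathbf EL(t\xi/a)=\alpha f_{\rm full}(a/t)\ge\Psi_{\rm full}(p).$$

The functions in (4) are continuous, so we may let $p$ increase to $V_0(\mathcal P_0)$. ∎

Both curves begin with a straight segment. The slopes are computed in Appendix A.

**Corollary 1.** We have $\Psi(p)\ge\gamma(t)p$ and $\Psi_{\rm full}(p)\ge\gamma_{\rm full}(t)p$, with equality for small $p$, where

- $\gamma(t)=4r(1-r)t$ if $t\le1/(4r)$, and otherwise $\gamma(t)$ is the positive root of $\gamma=1-e^{-2t\gamma}$;
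- $\gamma_{\rm full}(t)=t$ if $t\le1/2$, and otherwise $\gamma_{\rm full}(t)$ is the positive root of $\gamma=1-\frac12e^{1/2-2t\gamma}$.

In particular, when $\mathcal P_0=\mathcal P$,

$$V_S\ge0.7968\,\frac{\mathcal J}{\mathcal J+\sigma^2}\,V_0,\qquad V_{\rm full}\ge0.8491\,\frac{\mathcal J}{\mathcal J+\sigma^2}\,V_0 .\tag{5}$$

## III. Feedback Available to All Parties. Arbitrary Fading: Channels That Approach the Bound

**Theorem 2.** Fix any positive $R,\sigma^2,\mathcal P,\mathcal P_0,\mathcal J$, any $p\in(0,1)$ and any $\varepsilon>0$.

(I) There are $M$ and a law of $\mathbf h$ such that $V_0(\mathcal P_0)\ge p$ and $V_{\rm full}(\mathcal P)\le\Psi_{\rm full}(p)+\varepsilon$.

(II) There are $M$, a law of $\mathbf h$ and a finite-valued message $S$ such that $V_0(\mathcal P_0)\ge p$ and $V_S(\mathcal P)\le\Psi(p)+\varepsilon$.

In both cases the gains are exchangeable, but are not required to be independent.

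The functions in (4) are strictly increasing. By Theorem 1, the examples therefore have $V_0(\mathcal P_0)\to p$ as $\varepsilon\to0$. Hence neither curve can be replaced by a larger continuous one, and $\gamma(t)$ and $\gamma_{\rm full}(t)$ are the exact infima of the two ratios.

The proof occupies this section. Choose $q\in[p,1)$ that comes within $\varepsilon/2$ of the relevant minimum in (4), and put

$$\alpha=p/q,\qquad a=1-q,\qquad z=a/t .$$

Let $\tau^*$ equal $a/\xi$ with probability $\alpha$, and $\infty$ otherwise. This is the distribution singled out by the proof of Theorem 1.

### A. The Game without Feedback

**Proposition 3.** Let $\mathbf v$ be a uniformly random permutation of a fixed nonnegative vector with $\sum_m\log(1+v_m)=MR$. Let $\tau\in(0,\infty)$ be independent of $\mathbf v$ and stochastically smaller than $\tau^*$. If $\mathbf h=\rho\tau\mathbf v$, then $V_0(\mathcal P_0)\ge p$.

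*Proof.* Here $T=\rho\tau$, while the weights $w_m$ depend only on $\mathbf v$ and have mean $1/M$. Let the jammer use the constant power $\mathcal J$. By Proposition 1(I), success requires $\tau Z\ge1$, where $Z=\sum_mw_mP_m/\mathcal P_0$. Without feedback, $Z$ is independent of $\tau$ and $\mathbf EZ\le1$. The outage probability is therefore at least $\mathbf E[\alpha(1-aZ)]\ge\alpha q=p$. ∎

### B. The Game with Full Feedback

*Proof of Theorem 2(I).* In Proposition 3, let $\mathbf v$ have one nonzero entry, and let $\tau=\min(\tau^*,B)$ for a large constant $B$. The transmitter puts power $M\mathcal PQ$ on the block $m$ with nonzero gain, and nothing elsewhere. Outage occurs exactly when

$$\tau Q<\nu+y,\qquad \nu=\frac{\sigma^2}{M\rho\mathcal P},\qquad y=\frac{J_m}{M\rho\mathcal P}.$$

Every admissible jammer has $\mathbf Ey\le t$.

Let $\kappa=\min(1,\tau/t)$. The transmitter sets $\tau Q=\nu+W$, where $W$ is uniform on $[0,\kappa/\lambda]$ with probability $\kappa$ and zero otherwise. Provided $\nu\,\mathbf E[1/\tau]<1$, the budget $\mathbf EQ=1$ is met by

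$$\lambda=\frac{\mathbf E[\kappa^2/(2\tau)]}{1-\nu\,\mathbf E[1/\tau]} .$$

Given $\tau$ and $y$, the outage probability is at most $1-\kappa+\lambda y$. Also, $1-\kappa+t\kappa^2/(2\tau)=L(t/\tau)$. Thus, whenever the last denominator below is positive,

$$V_{\rm full}(\mathcal P)\le\frac{\mathbf EL(t/\tau)}{1-\nu\,\mathbf E[1/\tau]}\le\frac{\alpha f_{\rm full}(z)+t/(2B)}{1-\nu\big(\alpha/(2a)+1/B\big)} .\tag{6}$$

The right side tends to $\alpha f_{\rm full}(z)$ as $B,M\to\infty$. ∎

This example also shows that Theorem 1 needs the jammer to hear the feedback. A jammer who does not hear it has $\mathbf Ey\le t/M$. The same strategy with $t/M$ in place of $t$ then drives the outage probability to zero as $M\to\infty$, while $V_0\ge p$.

***Particular case: $M=1$***

Keep $M=1$ and choose $q\in(0,1)$ with $f_{\rm full}(z)/q=\gamma_{\rm full}(t)$. Set $B=\alpha^{-2}$ and let $\alpha\to0$, with $p=\alpha q$. Proposition 3, (6) and Corollary 1 give $V_{\rm full}/V_0\to\gamma_{\rm full}(t)$. This constant is therefore sharp in the one-block model of [1].

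### C. The Game with Partial Feedback

Full feedback lets the jammer adapt $\beta$ to the strength $\tau$ of the frame. To reach $\Psi$ we must deny it this knowledge, and yet let the transmitter adapt its own randomization to $\tau$. The following lemma describes the randomization that is needed. It is proved in Appendix B.

**Lemma 1.** There are $A\in[0,1)$ and $\lambda>0$, with $A+\lambda t=\alpha f(z)$, for which the following holds for all large $n$. There exist numbers $0<\tau_1\le\dots\le\tau_n\le1/\lambda$ and bounded nonnegative random variables $Z_1,\dots,Z_n$ of mean one such that, for an independent uniform index $D\in\{1,\dots,n\}$, the variable $\tau_D$ is stochastically smaller than $\tau^*$ and

$$\Pr(\tau_DZ_D<y)\le A+\frac1n+\lambda y\qquad\text{for all }y\ge0 .\tag{7}$$

We now build a channel on which the transmitter obtains the effect of the multiplier $Z_D$ without learning $D$.

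*The message.* For a large integer $k$, consider the grid $\mathcal G=\{1,\dots,k\}^n$. Its slices $\mathcal G_{i,j}=\{c:c_i=j\}$ each have $K=k^{n-1}$ cells. The cells, together with one extra symbol $*$, form a set of $\ell=k^n+1$ labels. Take $M\ge\ell$ with $MR>\sqrt k$. The message $S$ is a uniformly random injection of the labels into the $M$ blocks.

*The gains.* Independently of $S$, choose $(D,X)$ uniformly in $\{1,\dots,n\}\times\{1,\dots,k\}$. Let $\mathbf h=\rho\tau_D\mathbf v$, where

$$v_m=\begin{cases}e^{\sqrt k/K}-1,&\text{if block }m\text{ has a label in }\mathcal G_{D,X},\\ e^{MR-\sqrt k}-1,&\text{if block }m\text{ has the label }*,\\ 0,&\text{otherwise.}\end{cases}$$

The block $*$ supplies most of the rate, so that the slice operates at low SINR. The receiver produces $S$ by sampling from its conditional law given $\mathbf h$.

We have $\sum_m\log(1+v_m)=MR$. Given $(D,X)$, the vector $\mathbf v$ is a uniformly random permutation of one fixed vector, so it is independent of $D$. Proposition 3 gives $V_0(\mathcal P_0)\ge p$.

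*The transmitter.* It draws independent variables $Z_{i,j}$, each distributed as $Z_i$, and sets

$$Q_c=\prod_{i=1}^nZ_{i,c_i}\quad(c\in\mathcal G),\qquad Q_*=1 .$$

The block with label $c$ receives power $M\mathcal PQ_c/\ell$, and unlabeled blocks receive none. This meets the budget because $\mathbf EQ_c=1$. On the slice $\mathcal G_{D,X}$, the factor $Z_{D,X}$ is common to all cells, while the other factors average out.

*The jammer.* For each label $c$, let

$$y_c=\frac{\ell\,(J_{S(c)}+\sigma^2)}{M\rho\mathcal P},$$

and let $\bar y$ be the mean of these $\ell$ numbers. The SINR of the block with label $c$ is $\tau_Dv_{S(c)}Q_c/y_c$. For every admissible jammer, $\mathbf y$ is independent of $(D,X,\{Z_{i,j}\})$, and

$$\mathbf E\bar y\le t+\frac{\ell\sigma^2}{M\rho\mathcal P}.\tag{8}$$

The jammer knows the grid, but it cannot exploit it in the same way. Its power enters through reciprocals, which can be truncated, and a bounded function has nearly the same average on most slices. Appendix B turns this into the following bound.

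**Lemma 2.** Let $0<\delta<1$. If $n$ is large enough and then $k$ is large enough, both independently of $M$, then for every fixed positive vector $\mathbf y$,

$$\Pr(\text{outage}\mid\mathbf y)\le A+2\delta+\lambda\frac{1+\delta}{(1-\delta)^2}(\bar y+2\delta).\tag{9}$$

*Proof of Theorem 2(II).* The right side of (9) is affine in $\bar y$, so we may average it using (8). Choose $\delta$ small, then $n$ and $k$ as in Lemma 2, and finally $M$ large. The resulting bound on $V_S(\mathcal P)$ is as close as we wish to $A+\lambda t=\alpha f(z)$. ∎

## IV. Feedback Available to All Parties. Independent Fading: A Large Number of Blocks

We return to the expectation in [1] that feedback becomes unimportant as $M\to\infty$. In this section $\mathcal P_0=\mathcal P$, and

$$\Delta=\mathcal J+\sigma^2+\sqrt{\mathcal J^2+2\mathcal J\sigma^2},\qquad \gamma_\infty=\frac{2\mathcal J}\Delta<1 .$$

**Theorem 3.** Fix positive $R,\sigma^2,\mathcal P,\mathcal J$. Let the gains be i.i.d., with a law that does not depend on $M$ and satisfies $0<\mathbf E\log(1+h_0)<\infty$.

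(I) For any sequence of messages $S_M$ heard by both players, $\liminf_{M\to\infty}V_{S_M}/V_0\ge\gamma_\infty$.

(II) For every $\varepsilon>0$ there is a two-point law for which $V_0\to1/2$ and $\limsup_{M\to\infty}V_{\rm full}/V_0\le\gamma_\infty+\varepsilon$.

The proof is in Appendix C. Thus the limiting gain is small for all such laws precisely when the noise is small compared with the jamming power.

### A. Numerical Results

Table I evaluates the three sharp constants.

**Table I.** Infimum of the ratio of outage probabilities with and without feedback, for $\mathcal P_0=\mathcal P$.

| $\mathcal J/\sigma^2$ | Any message, $\gamma$ | Full CSI, $\gamma_{\rm full}$ | I.i.d. and $M\to\infty$, $\gamma_\infty$ |
|---|---|---|---|
| $1$ | 0.407 | 0.500 | 0.536 |
| $10$ | 0.739 | 0.811 | 0.911 |
| $100$ | 0.791 | 0.845 | 0.990 |
| $\to\infty$ | 0.797 | 0.849 | 1 |

The first row is the setting used in [1]. There, full feedback can at best halve the outage probability, whatever the fading law and the number of blocks. As the noise vanishes, the largest fraction of outages that any overheard message can remove tends to about $20.3\%$.

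The results also compare feedback with extra power. Since $\gamma(t)<1$ for every $t$, no fixed increase in power replaces feedback on all channels. The shortfall, however, decays exponentially in $t$. With negligible noise and $\mathcal P_0=2\mathcal P$, we already have $\gamma(2)\approx0.980$.

One correction is needed when comparing with the curves in [1]. Section V of that paper gives $V_0=1-e^{-\mu/\mathcal P}$ for one Rayleigh block, where $\mu=(e^R-1)(\mathcal J+\sigma^2)/\mathbf Eh_0$. The derivation treats $1-e^{-\mu/P}$ as convex in $P$. Its second derivative is $\mu P^{-3}(2-\mu/P)e^{-\mu/P}$, which changes sign.

When $\mathcal P<\mu$, the transmitter can use power $\mu$ with probability $\mathcal P/\mu$ and stay silent otherwise. By Jensen's inequality this gives

$$V_0\le1-\frac{\mathcal P}{e\mu}<1-e^{-\mu/\mathcal P}.$$

The formula in [1] therefore overstates the gain from feedback at low power. Our theorems concern the true value $V_0$.

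## V. Conclusions

We have found the exact limit, over all numbers of blocks and all joint fading laws, on how much overheard feedback can lower the outage probability in the jamming game with long-term power constraints and mixed strategies. Apart from the outage probability without feedback, the limit depends on a single ratio of powers.

Full CSI does not give the largest possible gain. On the channels that approach the limit, the message is independent of the strength of the frame and describes only how the blocks are arranged. For i.i.d. blocks with positive noise, a substantial gain can persist as $M\to\infty$.

Theorem 1 also applies to any fixed number of independent blocks. We have not determined the best constant for arbitrary messages within that smaller class.

## Appendix A. The Lower Bound: Auxiliary Results

### A. Existence of a Value without Feedback

We use Fan's minimax theorem [12]. If $\mathcal X$ is a compact convex set in a Hausdorff topological vector space, $\mathcal Y$ is convex, and a real function $F$ is convex and lower semicontinuous in $x$ and concave in $y$, then $\min_x\sup_yF=\sup_y\min_xF$.

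Let $\mathcal X$ and $\mathcal Y$ be the admissible laws of the two power vectors. Both sets are convex. The power constraint makes $\mathcal X$ tight and weakly closed, hence compact. The outage probability is affine in each law.

For fixed $\mathbf h$ and $\mathbf J$, the set $\{\mathbf P:I_M<R\}$ is open. By Fatou's lemma, the outage probability against a fixed jamming law is a bounded lower semicontinuous function of $\mathbf P$. Its integral is then weakly lower semicontinuous on $\mathcal X$, and the theorem applies.

### B. Evaluation of (2) and (3)

On $(0,1)$, the derivative of $xg(x)$ is $1-x+2x\log x$. This function is strictly convex, tends to $1$ at $0$, and vanishes at $1$ with positive slope. It thus has exactly one zero $r$ in $(0,1)$.

Consequently $xg(x)$ increases up to $x=r$, where it equals $r(1-r)/2$, and is nonincreasing afterwards. For $z>0$, writing $\theta g(\theta z/2)=(2/z)\,xg(x)$ with $x=\theta z/2\le z/2$ gives (2). Equation (3) follows from $\mathbf EL(\xi/z)=z\int_0^{1/z}L(x)\,dx$. Both functions equal $1$ at $z=0$.

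### C. Proof of Corollary 1

Put $q=1-tz$. The infimum of $\Psi(p)/p$ is

$$\gamma=\min_{0\le z<1/t}\frac{f(z)}{1-tz}.$$

The function $f$ is positive, convex and continuously differentiable on $(0,\infty)$, and $f'(0+)=-\infty$. The minimum is therefore interior, and it is characterized by the tangency conditions

$$f'(z)=-\gamma t,\qquad f(z)-zf'(z)=\gamma .$$

For this $z$, we have $\Psi(p)=\gamma p$ whenever $p\le1-tz$.

On the branch $z\ge2r$, the conditions give $z=1/(2t)$ and $\gamma=4r(1-r)t$. This solution is admissible exactly when $t\le1/(4r)$. On the other branch they read $\log(z/2)=-2t\gamma$ and $\gamma=1-z/2$.

The same argument applies to $f_{\rm full}$. On $z\ge1$ it gives $z=1/(2t)$ and $\gamma=t$, admissible when $t\le1/2$. On $z\le1$ it gives $\log z=\frac12-2t\gamma$ and $\gamma=1-z/2$. Each of the two equations in the corollary has a unique positive root, by concavity of its right side.

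Finally, let $t\le1$. Replacing $\theta$ by $t\theta$ in (2) gives $f(z/t)\ge tf(z)$. Concavity of $L$ gives the same inequality for $f_{\rm full}$. Hence $\gamma(t)\ge t\gamma(1)$ and $\gamma_{\rm full}(t)\ge t\gamma_{\rm full}(1)$. Since $\gamma(1)=0.7968\ldots$ and $\gamma_{\rm full}(1)=0.8491\ldots$, we obtain (5). ∎

## Appendix B. Partial Feedback

### A. Proof of Lemma 1

Let $H(\beta)=\mathbf E(1-\tau^*/\beta)_+=\alpha g(a/\beta)$. We first find $A\ge0$ and $\lambda>0$ such that

$$H(\beta)\le A+\lambda\beta/2\quad\text{for all }\beta>0,\qquad A+\lambda t=\alpha f(z).\tag{10}$$

By Appendix A, $H(\beta)/\beta$ has its maximum $\alpha r(1-r)/(2a)$ at $\beta_0=a/r$, and decreases afterwards. If $z\ge2r$, take $A=0$ and $\lambda=\alpha r(1-r)/a$.

If $z<2r$, then $2t>\beta_0$, and we let $A+\lambda\beta/2$ be the tangent to $H$ at $2t$. For $\beta>a$,

$$H'(\beta)=\alpha a\beta^{-2}\log(\beta/a)>0,\qquad H''(\beta)=\alpha a\beta^{-3}\big(1-2\log(\beta/a)\big).$$

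So $\lambda>0$. Since $1/r>\sqrt e$, the function $H$ is concave on $[\beta_0,\infty)$ and lies below the tangent there. Also $A\ge0$, because $H(\beta)/\beta$ is decreasing at $2t$. For $\beta\le\beta_0$,

$$\frac{H(\beta)}\beta\le\frac{H(\beta_0)}{\beta_0}\le\frac A{\beta_0}+\frac\lambda2\le\frac A\beta+\frac\lambda2 .$$

Moreover $A+\lambda t=H(2t)=\alpha f(z)$. This proves (10), which also implies $A<1$.

Take $n$ with $A'=A+1/n<1$. Let $\tau_i$ be the value at $(i-1)/n$ of the right-continuous quantile function of $\min(\tau^*,1/\lambda)$. Then $0<\tau_i\le1/\lambda$, and $\tau_D$ is stochastically smaller than $\tau^*$. This discretization raises the mean of any nonincreasing $[0,1]$-valued function by at most $1/n$. Thus, for $0<\beta\le1/\lambda$,

$$\mathbf E(\beta-\tau_D)_+\le\beta\big(H(\beta)+1/n\big)\le A'\beta+\lambda\beta^2/2 .$$

Let $W\ge0$ have the distribution function $\min(1,A'+\lambda y)$. The function $\mathbf E(\beta-W)_+$ equals $A'\beta+\lambda\beta^2/2$ for $0\le\beta\le(1-A')/\lambda$, and has slope one afterwards. Therefore

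$$\mathbf E(\beta-\tau_D)_+\le\mathbf E(\beta-W)_+\qquad\text{for all real }\beta .$$

By Strassen's theorem ([13]; see [14, Theorem 4.A.5]), two integrable random variables satisfying these inequalities can be coupled so that $\mathbf E[W\mid\tau_D]\le\tau_D$.

Take a variable with the conditional law of $W/\tau_i$ given $\tau_D=\tau_i$. Let $Z_i$ be this variable plus the nonnegative constant that brings its mean to one. Each $Z_i$ is bounded, and $\tau_DZ_D$ is stochastically larger than $W$. This gives (7). ∎

### B. Proof of Lemma 2

If $\bar y\ge1/\lambda$, the bound exceeds one, so assume $\bar y<1/\lambda$. Take $n\ge2$, and let $b\ge1$ bound all the $Z_i$. The number $b$ depends on $n$ but not on $k$. All choices below are uniform in $\mathbf y$ and $M$.

*Step 1: the jamming is almost the same on most slices.* For $c\in\mathcal G$, put $d_c=1/(y_c+\delta)\le1/\delta$. Let $\bar d$ and $\bar d_{i,j}$ be the averages of $d$ over $\mathcal G$ and $\mathcal G_{i,j}$. For large $k$, the average of $y_c$ over $\mathcal G$ is at most $\bar y\ell/k^n\le\bar y+\delta$. Jensen's inequality gives

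$$\bar d\ge\frac1{\bar y+2\delta}\ge\frac1{1/\lambda+2\delta}.\tag{11}$$

Under the uniform measure on $\mathcal G$, the function $c\mapsto\bar d_{i,c_i}-\bar d$ is the orthogonal projection of $d$ onto the mean-zero functions of $c_i$. These $n$ subspaces are mutually orthogonal, as in the Hoeffding decomposition. Bessel's inequality yields

$$\mathbf E(\bar d_{D,X}-\bar d)^2\le\frac1{n\delta^2}.$$

*Step 2: the transmitter's other factors average out.* Let

$$\Gamma=\frac1K\sum_{c\in\mathcal G_{D,X}}d_c\prod_{i\ne D}Z_{i,c_i}.$$

Given $(D,X)$, its mean is $\bar d_{D,X}$. Two summands are independent unless their cells agree in a coordinate other than $D$. This happens for a fraction at most $n/k$ of the ordered pairs, and each covariance is at most $b^{2n}/\delta^2$. Hence

$$\mathbf E(\Gamma-\bar d)^2\le\frac1{\delta^2}\Big(\frac1n+\frac{nb^{2n}}k\Big).$$

By (11) and Chebyshev's inequality, taking $n\ge1/\delta$ large and then $k$ large ensures

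$$\Pr\big(\Gamma<(1-\delta)\bar d\big)\le\delta .\tag{12}$$

*Step 3: the mutual information.* Let $u=e^{\sqrt k/K}-1$. Then $uK\ge\sqrt k$, and $u\to0$ as $k\to\infty$ because $K\ge k$. A cell $c$ of the slice has SINR at least $s_c=\tau_DuQ_cd_c$, and $s_c\le ub^n/(\lambda\delta)$. For large $k$ we thus have $\log(1+s_c)\ge(1-\delta)s_c$. The slice contributes at least

$$(1-\delta)\sqrt k\;\tau_DZ_{D,X}\,\Gamma$$

to $MI_M$.

For the block $*$ we have $y_*\le\ell/\lambda$. Using $1+vs\ge(1+v)\min(1,s)$, its contribution is at least

$$MR-\sqrt k-\log\frac\ell{\lambda\tau_1}\ge MR-(1+\delta)\sqrt k$$

for large $k$, since $\log\ell=O(n\log k)$.

Adding the two contributions and using (11), we see that the frame succeeds whenever

$$\Gamma\ge(1-\delta)\bar d\qquad\text{and}\qquad\tau_DZ_{D,X}\ge\frac{1+\delta}{(1-\delta)^2}(\bar y+2\delta).$$

Now (12), (7) and $1/n\le\delta$ give (9). ∎

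## Appendix C. Independent Fading: Proof of Theorem 3

Let $T_\infty>0$ solve $\mathbf E\log(1+h_0/T_\infty)=R$, and put $x=\mathcal PT_\infty$. By the law of large numbers and monotonicity, $T(\mathbf h)\to T_\infty$ in probability. By symmetry, $\mathbf Ew_m=1/M$. The frame power distributions used below without feedback are those of the affine game in [1, Section IV-B].

### A. Proof of Part (I)

The jamming strategy of Proposition 2(II) remains valid with $Y_m=1$. Taking $\beta=2\max(t,T_\infty/\rho)$ and using (1), we get

$$\liminf_{M\to\infty}V_{S_M}\ge L(\mathcal J/x).\tag{13}$$

Next we bound $V_0$. Take $u>0$ and $\kappa\in(0,1]$ with $T'=\kappa(\sigma^2+u/2)/\mathcal P<T_\infty$. The transmitter uses power $W/T'$ on every block, where $W$ is uniform on $[\sigma^2,\sigma^2+u]$ with probability $\kappa$ and zero otherwise. Its average power is $\mathcal P$.

If $W>0$ and $T\ge T'$, then by Proposition 1(II) outage requires $W<\sigma^2+\sum_mw_mJ_m$. Without feedback, the last sum has mean at most $\mathcal J$. Therefore

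$$\limsup_{M\to\infty}V_0\le1-\kappa+\kappa\mathcal J/u .\tag{14}$$

By continuity, (14) also holds when $\kappa(\sigma^2+u/2)=x$. Put $u_0=\Delta-\sigma^2$, so that $u_0^2=2\mathcal J\Delta$ and $u_0\ge2\mathcal J$.

*Case 1: $x\le\sigma^2+u_0/2$.* Take $u=u_0$ and $\kappa=x/(\sigma^2+u_0/2)$. Since $1-\mathcal J/u_0=(\sigma^2+u_0/2)/\Delta$, the right side of (14) is $1-x/\Delta$. Identity (1), with $(t,\tau,\beta)$ replaced by $(\mathcal J,x,\Delta)$, shows that the right side of (13) is at least $\gamma_\infty(1-x/\Delta)$.

*Case 2: $x>\sigma^2+u_0/2$.* Take $\kappa=1$ and $u=2(x-\sigma^2)$. As $x>\mathcal J$, the ratio of the bounds (13) and (14) is

$$1-\frac{\sigma^2}x\ge\frac{u_0}{u_0+2\sigma^2}\ge\frac{u_0^2}{\Delta^2}=\gamma_\infty .\qquad∎$$

### B. Proof of Part (II)

Set $T_\infty=\Delta/(2\mathcal P)$ and take $\delta\in(0,1)$. Let each gain equal $T_\infty(e^{R/\delta}-1)$ with probability $\delta$, and zero otherwise. Then $x=\Delta/2$, and Case 1 gives $\limsup V_0\le1/2$.

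Without feedback, let the jammer use $(U-\sigma^2)_+$ on every block, with $U$ uniform on $[0,\Delta]$. Its average power is $u_0^2/(2\Delta)=\mathcal J$. By Proposition 1(I), success requires $T\sum_mw_mP_m\ge U$. For every $T'>T_\infty$, this event has probability at most $\Pr(T>T')+T'\mathcal P/\Delta$. Hence $V_0\to1/2$.

With full feedback, let the transmitter use $Q\mathcal P/\delta$ on every block of nonzero gain and nothing elsewhere, with $Q$ uniform on $(0,2)$. With probability tending to one, $T\ge(1-\delta)T_\infty$ and at least $(1-\delta)\delta M$ gains are nonzero. On this event, $w_m\le1/((1-\delta)\delta M)$ for all $m$, and blocks of zero gain have weight zero. By Proposition 1(II), outage then requires

$$(1-\delta)\,xQ<\delta\sigma^2+\frac1{1-\delta}\cdot\frac1M\sum_mJ_m .$$

It follows that

$$\limsup_{M\to\infty}V_{\rm full}\le\frac{\delta\sigma^2+\mathcal J/(1-\delta)}{(1-\delta)\Delta}.$$

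The right side tends to $\gamma_\infty/2$ as $\delta\to0$. ∎
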